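# How Far the Singular Value Gap Can Be Moved in Error Bounds for Sketching with Power Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized low-rank approximation of matrices and tensors is often combined with power iteration. The usual bound compares the mean squared Frobenius error of a Gaussian sketch with $k$ columns and $q$ iterations to the best rank-$\varrho$ error, through the gap $\sigma_{\varrho+1}/\sigma_\varrho$. Dong, Yu, Qi and Cai analyze their Tucker algorithm with $\sigma_{k+1}/\sigma_k$ in its place. This paper studies how far the gap can be moved, for real matrices, $q\ge1$, $k\ge\varrho+2$, and an output that is not truncated to rank $\varrho$. We prove their matrix inequality. We also bracket the largest $J$ for which $\sigma_{J+1}/\sigma_\varrho$ can be used, with the constant unchanged, by the values of one explicit function at $k-1$ and at $k$. For fixed $\varrho$ and $k$, this index is asymptotic to $e(2q+1)(k-\varrho)(k/\varrho)^{2q+1}$ as $q\to\infty$. Explicit diagonal matrices show that no larger constant improves this asymptotic value.

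## 1 Introduction

Large data arrays from imaging, simulation and machine learning are often close to arrays of low rank, and the Tucker format is a standard way to exploit this. The truncated higher-order SVD [2] and its sequential variant STHOSVD [3] reduce Tucker approximation to a few low-rank matrix problems. Randomized versions [1, 4, 5] solve these problems from sketches.

The basic step takes $A\in\mathbb R^{m\times n}$ and a standard normal $\Omega\in\mathbb R^{n\times k}$, and computes an orthonormal basis $Q$ of the range of $(AA^\top)^qA\Omega$. Its error
$$\mathcal E(A)=\mathbb E\|A-QQ^\top A\|_F^2$$
is compared with the best rank-$\varrho$ error $\tau_{\varrho+1}^2=\sum_{j>\varrho}\sigma_j^2$. We write $p=k-\varrho$ and $f(a,b)=a/(b-a-1)$.

Many such comparisons are known. For example, Halko et al. [6] obtained the factor $1+f(\varrho,k)$ for $q=0$. Zhang et al. [7] included power iteration and proved the case $J=\varrho$ of
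$$\mathcal E(A)\le\Big(1+c\,\Big(\frac{\sigma_{J+1}}{\sigma_\varrho}\Big)^{4q}\Big)\tau_{\varrho+1}^2, \tag{1}$$
with $c=f(\varrho,k)$. Gu [8] gave related bounds with the numerator as far out as $\sigma_{k+1}$, and with constants that depend on the matrix size. Musco and Musco [9], Tropp and Webber [10], and Wang and Townsend [11] developed guarantees that need no gap. To our knowledge, (1) has not been proved with a numerator past $\sigma_{k+1}$.

Lower bounds for $q=0$ are due to Witten and Candès [12] and to Epperly and Webber [13]. The latter work is the closest precedent for ours. Its Theorems 3.2 and 3.3 imply that, for $q=0$, every matrix of rank $d$ satisfies $\mathcal E(A)\le\tau^2_{\varrho+1}$ exactly when $d\le k+p(p-1)/\varrho$.

Our question comes from Dong et al. [1]. The analysis of their sub-Sketch and sub-Sketch-STHOSVD algorithms rests on their Lemma 1,
$$\mathcal E(A)\le\big(1+f(\varrho,k)\,\varpi_k^{4q}\big)\tau_{\varrho+1}^2,\qquad \varpi_k=\sigma_{k+1}/\sigma_k. \tag{2}$$
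They quote it from Zhang et al., but the gap in [7] is taken at the target rank, whereas the gap in (2) is taken at the sketch size. It is therefore natural to ask whether (2) is true, and how much further the gap can be moved.

Our contribution has three parts, all for $\varrho\ge1$, $p\ge2$ and $q\ge1$.

Firstly, for every $c\ge f(\varrho,k)$ we locate the largest index $J_c$ for which (1) holds for all real matrices. In closed form,
$$\big\lfloor(1-1/p)^3\Lambda\big\rfloor\le J_c-\varrho<\Lambda+k,\qquad \Lambda=\min_{0<x<\varrho}\frac{(k-x)^{2q+2}}{x(\varrho-x)^{2q}}. \tag{3}$$
The number $\Lambda$ grows exponentially in $q$. For $\varrho=100$, $k=150$ and $q=2$, the largest index lies between 3111 and 3400. When $\Lambda$ is small compared with $k$, (3) is loose, and we give a second bracket whose two ends differ by one column of the sketch.

Secondly, we construct the matrices that limit (1). They also show that the constant $f(\varrho,k)$ cannot be lowered and that the denominator cannot be replaced by $\sigma_{\varrho-1}$.

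Thirdly, we prove (2) for all parameters and draw consequences for the two algorithms of [1]. The upper bound for tensors needs left sketches of size at least $2r_n+1$, where $r_n$ is the output rank in mode $n$.

Section 2 fixes the notation and recalls the algorithms. Section 3 treats the largest gap index, and Section 4 treats (2) and the sketching algorithms. Section 5 evaluates the formulas, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Preliminary

### 2.1 Notations and definitions

Table 1 lists the main symbols. All matrices are real, and arithmetic is exact.

**Table 1.** Main symbols.

| Symbol | Meaning |
|---|---|
| $\varrho\ge1$, $k$, $p=k-\varrho\ge2$ | comparison rank, sketch size, oversampling |
| $q\ge1$, $s=2q+1$ | number of power iterations, resulting exponent |
| $\sigma_j$, $\lambda_j=\sigma_j^2$, $w_j=\lambda_j^s$ | singular values in decreasing order, and their powers |
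| $\tau_j^2=\sum_{i\ge j}\sigma_i^2$ | tail energy |
| $f_0=f(\varrho,k)=\varrho/(p-1)$ | the classical constant |
| $X_{(n)}$, $\times_n$ | mode-$n$ unfolding of a tensor $\mathcal X$, mode-$n$ product |

If $\operatorname{rank}A\le k$, then $\mathcal E(A)=0$. Hence only matrices of larger rank matter.

**Definition 1** (Admissible index). Fix $\varrho,k,q$ and $c>0$. An integer $J\ge\varrho$ is *$c$-admissible* if (1) holds for every matrix, of any size, with rank greater than $k$. The largest such integer is denoted by $J_c$.

If $J$ is $c$-admissible, then so is every integer between $\varrho$ and $J$.

### 2.2 Sketching with subspace power iteration

In exact arithmetic, the matrix algorithm of [1] takes the following form.

**Algorithm 1** sub-Sketch [1, Algorithm 7]

*Input:* $A\in\mathbb R^{m\times n}$, sizes $k\le n$ and $k+2\le l\le m$, and $q\ge1$.

1. Draw independent standard normal $\Omega\in\mathbb R^{n\times k}$ and $\Psi\in\mathbb R^{l\times m}$. Optionally orthonormalize the columns of $\Omega$ and the rows of $\Psi$.
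2. Find $Q$ with $k$ orthonormal columns whose span contains the range of $(AA^\top)^qA\Omega$.
3. Return $\hat A=QX$, where $X=(\Psi Q)^\dagger\Psi A$.

The tensor algorithm sub-Sketch-STHOSVD [1, Algorithm 8] starts with the core $\mathcal X\in\mathbb R^{I_1\times\dots\times I_N}$. For $n=1,\dots,N$, it applies Algorithm 1 with $(k,l)=(r_n,l_n)$ and fresh randomness to the mode-$n$ unfolding of the core. It keeps $Q$ as the $n$th factor and folds $X$ into the new core.

The effect of Step 3 is known exactly.

**Theorem 1** ([17, Appendix A]; [13, Theorem 2.1]). *Fix $Q\in\mathbb R^{m\times k}$ with orthonormal columns, and a matrix $B$ with $m$ rows. Then $Z=(\Psi Q)^\dagger\Psi B-Q^\top B$ satisfies*
$$\mathbb EZ=0,\qquad \mathbb E\|Z\|_F^2=\nu f(k,l)\,\|B-QQ^\top B\|_F^2 .$$
*Here $\nu=1$ for standard normal $\Psi$, and $\nu=(m-l)/(m-k)$ if its rows are orthonormalized.*

In particular,
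$$\mathbb E\|A-\hat A\|_F^2=(1+\nu f(k,l))\,\mathcal E(A). \tag{4}$$

## 3 The largest admissible gap index

### 3.1 A two-sided estimate for every spectrum

Let $A$ have rank $d$. For $0<\kappa<d$, define $\theta_\kappa>0$ and $\mathcal F_\kappa(A)$ by
$$\sum_{j=1}^d\frac{w_j}{w_j+\theta_\kappa}=\kappa,\qquad \mathcal F_\kappa(A)=\sum_{j=1}^d\frac{\lambda_j\theta_\kappa}{w_j+\theta_\kappa}.$$
Expressions of this type are known as approximations to the error. Dereziński et al. [14] derived them for large stable rank, Dereziński and Rebrova [15] proved related one-sided bounds, and Akhtiamov et al. [16] obtained asymptotic formulas. We need a version with no error term.

**Theorem 2.** *Every matrix of rank greater than $k$ satisfies $\mathcal F_k(A)\le\mathcal E(A)\le\mathcal F_{k-1}(A)$.*

The proof is in the Appendix.

### 3.2 Error bound with a distant gap

Let $c\ge f_0$ and $k-1\le\kappa\le k$. On the set
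$$\mathcal D_c=\{(x,u):0<x<\varrho,\ 0\le u<x/c\}$$
we have $u<p-1$, so $t=\kappa-x-u$ satisfies $t>\varrho-x>0$. Define
$$R_\kappa(x,u)=\frac{t^{s+1}}{(x-cu)^s}\Big(\frac{x}{\varrho-x}\Big)^{s-1},$$
$$\Phi_c(\kappa)=\inf_{\mathcal D_c}\big(t+R_\kappa(x,u)\big),\qquad \Lambda(\kappa)=\min_{0<x<\varrho}R_\kappa(x,0).$$
The number $\Lambda$ in (3) is $\Lambda(k)$. With $\delta=\kappa-\varrho$, Lemma 4 in the Appendix gives
$$\Lambda(\kappa)\le\Phi_c(\kappa)<\Lambda(\kappa)+\kappa, \tag{5}$$
$$\frac{e\,(s\delta)^2}{s\delta+2\kappa}\ \le\ \frac{\Lambda(\kappa)}{(\kappa/\varrho)^s}\ \le\ \Big(1+\frac1s\Big)^{s+1}\frac{(s\delta)^2}{s\delta+\kappa}. \tag{6}$$

**Theorem 3.** *Let $c\ge f_0$, and let $J$ be an integer with*
$$0\le J-\varrho\le\max\big\{\Phi_c(k-1),\ (1-1/p)^3\Lambda(k)\big\}.$$
*Then every matrix of rank greater than $k$ satisfies*
$$\mathcal E(A)\le\tau_{\varrho+1}^2+c\sum_{j>J}\Big(\frac{\sigma_j}{\sigma_\varrho}\Big)^{4q}\sigma_j^2. \tag{7}$$
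*In particular, $J$ is $c$-admissible.*

The proof is in the Appendix. Its idea is that a sketch which misses part of the leading $\varrho$ directions must capture tail directions instead. Up to the index $J$, the energy gained in this way pays for the loss.

### 3.3 Matching examples

**Theorem 4.**

(a) *If $c\ge f_0$ and $J-\varrho>\Phi_c(k)$, then $J$ is not $c$-admissible.*

(b) *If $J-\varrho\ge\Lambda(k)+k$, there is a diagonal matrix of rank $J$, with two distinct nonzero singular values, such that $\mathcal E(A)\ge\mathcal F_k(A)>\tau_{\varrho+1}^2$.*

(c) *If $c<f_0$, no index is $c$-admissible.*

(d) *If $\varrho\ge2$, then (1) with $\sigma_{\varrho-1}$ in place of $\sigma_\varrho$ fails for every $c$ and every $J\ge\varrho$.*

In (b) we have $\sigma_{J+1}=0$. At such an index the bound therefore fails for every constant, every positive exponent and every denominator $\sigma_i$ with $i\le J$. This includes the consecutive gap $\varpi_J$.

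*Proof.* (a) Put $M=J-\varrho$, and choose $(x,u)\in\mathcal D_c$ with $M>t+R_k(x,u)$, where $t=k-x-u$. For a large integer $L$, set
$$\omega=\frac{x}{\varrho-x},\qquad v=\frac t{M-t},\qquad \varepsilon=\frac u{L-u}.$$
The inequality $M-t>R_k(x,u)$ is equivalent to
$$t\,v^{1/s}<\omega^{1/s-1}(x-cu). \tag{8}$$
It gives $(v/\omega)^{1/s}<(\varrho-x)/t<1$. Thus $\omega>v>\varepsilon$ for large $L$.

Let $A$ be the diagonal matrix whose weights $w_j$ are $\omega$, $v$ and $\varepsilon$, with multiplicities $\varrho$, $M$ and $L$. Then
$$\sum_j \frac{w_j}{w_j+1}=x+t+u=k,$$
so $\operatorname{rank}A>k$ and $\theta_k=1$. Theorem 2 gives
$$\mathcal E(A)-\tau_{\varrho+1}^2\ge\mathcal F_k(A)-\tau_{\varrho+1}^2=x\omega^{1/s-1}-tv^{1/s}-u\varepsilon^{1/s}.$$
By (8), the limit of the right side as $L\to\infty$ exceeds $cu\,\omega^{1/s-1}$. The excess permitted by (1) is
$$c\,\omega^{1/s-1}\varepsilon^{1-1/s}\big(Mv^{1/s}+L\varepsilon^{1/s}\big),$$
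and this tends to $cu\,\omega^{1/s-1}$. Hence (1) fails for large $L$.

(b) Use the same construction with $u=0$ and with the $x$ that attains $\Lambda(k)$. Since $t<k$, we have $M>t+R_k(x,0)$. Also $\varepsilon=0$, so the rank is $J$.

(c) Take the weight $\omega$ with multiplicity $\varrho$ and the weight $1/L$ with multiplicity $L$. For large $L$, the excess permitted by (1) equals $c\,\omega^{1/s-1}$.

Let $G_1$ be the first $\varrho$ rows of $\Omega$. As $L\to\infty$, the Gram matrix of the sketch tends to $\omega G_1^\top G_1+I$. The captured tail energy is at most $kL^{-1/s}$. By bounded convergence,
$$\mathcal E(A)-\tau^2_{\varrho+1}\ \longrightarrow\ \omega^{1/s}\,\mathbb E\operatorname{tr}(I+\omega G_1G_1^\top)^{-1}.$$
Admissibility therefore forces $c\ge\mathbb E\operatorname{tr}(\omega^{-1}I+G_1G_1^\top)^{-1}$ for all $\omega$. As $\omega\to\infty$, this increases to the inverse Wishart mean $\mathbb E\operatorname{tr}(G_1G_1^\top)^{-1}=f_0$.

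(d) Let $A'$ be the matrix from (b) for comparison rank 1 and sketch size $p+1$. Put $A=\operatorname{diag}(\sigma I_{\varrho-1},A')$ and let $\sigma\to\infty$. Then $\theta_k(A)\to\theta_{p+1}(A')$, so
$$\liminf\mathcal E(A)\ge\mathcal F_{p+1}(A')>\tau_2^2(A')=\tau^2_{\varrho+1}(A).$$
At the same time, $\sigma_{J+1}/\sigma_{\varrho-1}\to0$. ∎

Theorems 3 and 4 lead to the main result.

**Theorem 5.** *Let $\varrho\ge1$, $p=k-\varrho\ge2$, $q\ge1$ and $c\ge f_0$. Then*
$$\lfloor\Phi_c(k-1)\rfloor\le J_c-\varrho\le\Phi_c(k),$$
*and (3) holds. Moreover, for fixed $\varrho$ and $k$, uniformly in $c\ge f_0$,*
$$\lim_{q\to\infty}\frac{J_c}{(2q+1)(k-\varrho)(k/\varrho)^{2q+1}}=e. \tag{9}$$

*Proof.* The inequalities follow from Theorem 3, Theorem 4(a) and (5). The limit is proved in the Appendix. ∎

## 4 Error bounds for the sketching algorithms

### 4.1 The gap at the sketch size

Theorem 3 does not always reach $J=k$, and it cannot. Fix $p$ and $q$, and take $c=f_0$, $x=\varrho-\frac14$ and $u=\frac12$. Then
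$$t+R_k(x,u)=p-\tfrac14+O(1/\varrho).$$
By Theorem 4(a), the index $k$ is not $f_0$-admissible when $\varrho$ is large. So the denominator $\sigma_k$ in (2) cannot in general be replaced by $\sigma_\varrho$. With the denominator $\sigma_k$, the inequality always holds.

**Theorem 6.** *Every matrix of rank greater than $k$ satisfies*
$$\mathcal E(A)\le\tau_{\varrho+1}^2+\min\Big\{f_0,\ \frac{\pi^2k}{16p}\Big\}\,\varpi_k^{4q}\,\tau_{k+1}^2 .$$
*In particular, (2) is true.*

*Proof.* Let $h_j$ be the mean squared length of the projection of the $j$th left singular vector onto the range of $Q$. Then $\mathcal E(A)=\sum_j\lambda_j(1-h_j)$. Lemma 5 in the Appendix states that
$$\sum_{i\le k}\sqrt{w_i}\,(1-h_i)\le\frac\pi2\Big(k\sum_{j>k}w_j\Big)^{1/2}.$$
We have $\lambda_i\le\lambda_k^{1-s/2}\sqrt{w_i}$ for $i\le k$, and $\sum_{j>k}w_j\le\lambda_{k+1}^{s-1}\tau_{k+1}^2$. Therefore
$$\mathcal E(A)\le\tau_{k+1}^2+\frac\pi2\sqrt k\,\sigma_k\varpi_k^{2q}\tau_{k+1}\le\tau_{k+1}^2+p\sigma_k^2+\frac{\pi^2k}{16p}\varpi_k^{4q}\tau_{k+1}^2 .$$
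Since $\tau_{k+1}^2+p\sigma_k^2\le\tau_{\varrho+1}^2$, the bound holds with the constant $\pi^2k/(16p)$.

It remains to obtain the constant $f_0$. If $p-1\le\varrho/2$, then $k/p\le(k-1)/(p-1)\le\frac32f_0$, and hence $\pi^2k/(16p)<f_0$.

If $p-1>\varrho/2$, apply (6) with $\delta=p-1$ and $\kappa=k-1<3\delta$. It gives
$$\Lambda(k-1)\ge \frac{e\delta s^2}{s+6}\ge e\delta\ge p.$$
By (5), Theorem 3 applies with $J=k$ and $c=f_0$. The claim follows from (7), because $\sigma_j/\sigma_\varrho\le\varpi_k$ for $j>k$. ∎

By (4), Theorems 3 and 6 hold for the output of Algorithm 1 after multiplication by $1+f(k,l)$. The examples of Theorem 4 carry over as well, since appending zero rows makes $\nu$ arbitrarily close to 1. Thus Theorem 5 also locates the largest gap index in the error bound for sub-Sketch.

### 4.2 Low-rank Tucker approximation

The proof of [1, Theorem 5] expands the error as if each mode were compressed by an orthogonal projector. The sketched step is oblique, and we do not prove that theorem as stated. Part (a) below has a different constant and needs larger left sketches. It assumes no gap, and the oversampling factor multiplies only the distant tail.

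**Theorem 7.** *Run sub-Sketch-STHOSVD with $q\ge1$, ranks $r_n$ and sketch sizes $r_n+2\le l_n\le I_n$. Fix $1\le\varrho_n\le r_n-2$, and let $p_n$ and $\Lambda_n$ be the values of $p$ and $\Lambda$ for $(\varrho,k)=(\varrho_n,r_n)$.*

(a) *Suppose that $l_n\ge2r_n+1$ and $0\le J_n-\varrho_n\le(1-1/p_n)^3\Lambda_n$ for all $n$. With $f_*=\max_nf(r_n,l_n)\le1$,*
$$\mathbb E\|\mathcal X-\hat{\mathcal X}\|_F^2\le\big(1+\sqrt{f_*}\big)^2\sum_{n=1}^N\Big(\tau^2_{\varrho_n+1}(X_{(n)})+f(\varrho_n,r_n)\,\tau^2_{J_n+1}(X_{(n)})\Big).$$

(b) *Suppose that $\varrho_1+r_1+\Lambda_1\le J\le\varrho_2\cdots\varrho_N$. For all large $I_1$ there is a tensor with $\sigma_{J+1}(X_{(1)})=0$, with $\operatorname{rank}X_{(n)}\le\varrho_n$ for $n\ge2$, and with*
$$\mathbb E\|\mathcal X-\hat{\mathcal X}\|_F^2>\sum_{n=1}^N\big(1+f(r_n,l_n)\big)\,\tau^2_{\varrho_n+1}(X_{(n)}).$$

*Proof.* (a) We combine the orthogonal decomposition of [3] with the zero mean in Theorem 1. That property is also used for Tucker cores in [5].

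Let $\mathcal X_0=\mathcal X$ and $\mathcal X_n=\mathcal X_{n-1}\times_nQ_n(\Psi_nQ_n)^\dagger\Psi_n$, so that $\mathcal X_N=\hat{\mathcal X}$. Let $\Pi_n$ act as $Q_nQ_n^\top$ in mode $n$, and put
$$\Pi_n^\perp=I-\Pi_n,\qquad e_n=\mathbb E\|\Pi_n^\perp\mathcal X_{n-1}\|_F^2,\qquad \mathcal Y_n=\mathcal X_n-\Pi_1\cdots\Pi_n\mathcal X.$$
By Theorem 1, $\mathcal Y_n=\Pi_n\mathcal Y_{n-1}+\mathcal Z_n$, where $\mathcal Z_n$ has mean zero given $Q_n$ and the earlier steps, and $\mathbb E\|\mathcal Z_n\|_F^2\le f_*e_n$. Taking mean squared norms and summing over $n$ gives
$$\mathbb E\|\mathcal Y_N\|_F^2+\sum_n\mathbb E\|\Pi_n^\perp\mathcal Y_{n-1}\|_F^2\le f_*\sum_ne_n .$$

The tensors $\Pi_n^\perp\Pi_1\cdots\Pi_{n-1}\mathcal X$, for $n\le N$, and $\mathcal Y_N$ are mutually orthogonal. Hence
$$\|\mathcal X-\hat{\mathcal X}\|_F^2=\sum_n\|\Pi_n^\perp\mathcal X_{n-1}-\Pi_n^\perp\mathcal Y_{n-1}\|_F^2+\|\mathcal Y_N\|_F^2 .$$
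By Minkowski's inequality, the mean of this quantity is at most $(1+\sqrt{f_*})^2\sum_ne_n$.

The mode-$n$ unfolding $B$ of $\mathcal X_{n-1}$ has the same singular values and left singular vectors as that of the current core. So (7) gives
$$e_n\le\mathbb E\big[\tau^2_{\varrho_n+1}(B)+f(\varrho_n,r_n)\,\tau^2_{J_n+1}(B)\big].$$
It remains to show that $\mathbb E\tau_{i+1}^2(B)\le\tau_{i+1}^2(X_{(n)})$ for each $i$. Let $K$ act in mode $n$ as the projector that removes the leading $i$ left singular vectors of $X_{(n)}$. For $j<n$, Theorem 1 and $f_*\le1$ give
$$\mathbb E\|K\mathcal X_j\|_F^2\le\mathbb E\|\Pi_jK\mathcal X_{j-1}\|_F^2+f_*\,\mathbb E\|\Pi_j^\perp K\mathcal X_{j-1}\|_F^2\le\mathbb E\|K\mathcal X_{j-1}\|_F^2 .$$
Therefore $\mathbb E\tau^2_{i+1}(B)\le\mathbb E\|K\mathcal X_{n-1}\|_F^2\le\|K\mathcal X\|_F^2=\tau^2_{i+1}(X_{(n)})$.

(b) Let $A$ be the matrix of Theorem 4(b) for $(\varrho_1,r_1)$. Choose distinct multi-indices $\iota_1,\dots,\iota_J$ in $\prod_{n\ge2}\{1,\dots,\varrho_n\}$. Let $\mathcal X$ have the entry $\sigma_j(A)$ at $(j,\iota_j)$ and zeros elsewhere.

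After the first step, each unfolding to be processed has rank at most $\varrho_n$, so it is reproduced exactly. By (4), the mean squared error is $(1+\nu f(r_1,l_1))\mathcal E(A)$. The right side of the claim equals $(1+f(r_1,l_1))\tau^2_{\varrho_1+1}(A)$. The claim follows because $\mathcal E(A)>\tau^2_{\varrho_1+1}(A)$ and $\nu\to1$ as $I_1\to\infty$. ∎

## 5 Numerical examples

The numbers in this section are evaluations of the formulas above and involve no simulation. The minimum in (3) is attained at $x=\varrho-y$, where $y$ is the smaller root of
$$y^2-(2\varrho+sp)y+(s-1)\varrho p=0 .$$
The ratio $\Lambda/\varrho$ depends only on $k/\varrho$ and $q$. Table 2 gives some values.

**Table 2.** Values of $\Lambda/\varrho$.

| $k/\varrho$ | $q=1$ | $q=2$ | $q=3$ |
|---|---|---|---|
| 1.2 | 0.78 | 2.76 | 6.83 |
| 1.5 | 6.49 | 32 | 114.7 |
| 2 | 39.66 | 321.8 | 1963 |

The case $\varrho=100$, $k=150$, $q=2$ can be checked by hand. Here $x=50$, $t=100$ and $\Lambda=3200$. Theorem 3 applies with $J=100+\lfloor0.98^3\cdot3200\rfloor=3111$. So the classical bound stays true, with the same constant, when $\sigma_{101}$ is replaced by $\sigma_{3112}$ in the gap.

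In the other direction, $\Phi_c(150)\le t+\Lambda=3300$, so no index above 3400 is admissible for any $c$. The borderline matrix has 100 singular values equal to $1$ and 3300 equal to $1/\sqrt2$. It satisfies $\mathcal F_{150}=\tau_{101}^2=1650$.

## 6 Conclusion

For $q\ge1$ and $k\ge\varrho+2$, the gap can be taken at the sketch size, as in [1]. For fixed $\varrho$ and $k$ it can be taken much further, up to an index that grows exponentially in $q$, and explicit diagonal matrices mark the limit. We determined this index to within one column of the sketch for all parameters, and with its exact leading constant as $q\to\infty$. Like the bounds in [1, 6, 7], our bounds compare the rank-$k$ output with the best rank-$\varrho$ error. They make no claim about an output truncated to rank $\varrho$.

## Appendix

Let $A$ have rank $d>k$, and let $W=\operatorname{diag}(w_1,\dots,w_d)$. In the basis of left singular vectors, the range of $Q$ is the range of $W^{1/2}G$, where $G\in\mathbb R^{d\times k}$ is standard normal with rows $g_j^\top$. Let $P$ be the orthogonal projector onto this range, and put
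$$h_j=\mathbb EP_{jj}\in(0,1),\qquad y_j=w_j(1-h_j),\qquad \mu_j=\frac{y_j}{h_j},\qquad D=\sum_jy_j.$$
Then
$$\sum_jh_j=k,\qquad h_j=\frac{w_j}{w_j+\mu_j},\qquad \mathcal E(A)=\sum_j\lambda_j(1-h_j).$$

The first two lemmas use the classical integral
$$\frac1{2\pi}\int_0^{2\pi}\log(\alpha^2\cos^2\varphi+\beta^2\sin^2\varphi)\,d\varphi=2\log\frac{\alpha+\beta}2,\qquad\alpha,\beta>0. \tag{10}$$

**Lemma 1.** *We have $\mu_1\ge\mu_2\ge\dots\ge\mu_d$.*

*Proof.* Fix $i<j$ and $\varepsilon>0$, and let $C=\varepsilon I+G^\top WG$. The numbers
$$P_a^\varepsilon=w_ag_a^\top C^{-1}g_a=w_a\,\partial_{w_a}\log\det C$$
lie in $[0,1]$ and tend to $P_{aa}$ as $\varepsilon\to0$. Let $C_0=C-w_ig_ig_i^\top-w_jg_jg_j^\top$ and $H=[g_i,g_j]$. Let $b_1,b_2$ be the eigenvalues of $H^\top C_0^{-1}H$.

Multiply $H$ on the right by a rotation through an independent uniform angle $\varphi$. This preserves the law of $G$. After a shift of $\varphi$,
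$$\det C=\det C_0\,(\alpha^2\cos^2\varphi+\beta^2\sin^2\varphi),$$
where $\alpha^2=(1+w_ib_1)(1+w_jb_2)$ and $\beta^2=(1+w_ib_2)(1+w_jb_1)$.

Let $\bar P_i$ be the mean of $P_i^\varepsilon$ over $\varphi$. Differentiating (10) gives
$$\bar P_i=\frac1{\alpha+\beta}\Big(\frac{\alpha w_ib_1}{1+w_ib_1}+\frac{\beta w_ib_2}{1+w_ib_2}\Big).$$
It follows that
$$\frac{\bar P_i}{w_i(1-\bar P_i)}=\frac{\gamma_1b_1+\gamma_2b_2}{\gamma_1+\gamma_2},\qquad \gamma_a=\big((1+w_ib_a)(1+w_jb_a)\big)^{-1/2}.$$
The right side is symmetric in $i$ and $j$. Thus $\bar P_i=\psi(\bar P_j)$, where
$$\psi(z)=\frac{w_iz}{w_iz+w_j(1-z)}.$$
This function is concave because $w_i\ge w_j$. Jensen's inequality and $\varepsilon\to0$ give $h_i\le\psi(h_j)$, which is equivalent to $\mu_i\ge\mu_j$. ∎

**Lemma 2.** *Let $\xi_1,\xi_2$ be independent standard normal variables, let $V\ge0$ be independent of them, and let $a_1,a_2>0$. Put $Y_i=a_i\xi_i^2/(a_1\xi_1^2+a_2\xi_2^2+V)$. Then $2\,\mathbb E[Y_1Y_2]\ge\mathbb EY_1\,\mathbb EY_2$.*

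*Proof.* Use polar coordinates for $(\xi_1,\xi_2)$ and condition on $\gamma=V/(\xi_1^2+\xi_2^2)$. The angle remains uniform. Put $\alpha^2=a_1+\gamma$ and $\beta^2=a_2+\gamma$. Differentiating (10) in $\alpha^2$ and $\beta^2$ gives
$$\mathbb E[Y_1|\gamma]=\frac{a_1}{\alpha(\alpha+\beta)},\qquad \mathbb E[Y_2|\gamma]=\frac{a_2}{\beta(\alpha+\beta)},\qquad \mathbb E[Y_1Y_2|\gamma]=\frac{a_1a_2}{2\alpha\beta(\alpha+\beta)^2}.$$
The third expression is half the product of the first two. These two are decreasing in $\gamma$, so their covariance is nonnegative. ∎

**Lemma 3.** *For every $i$, $\mu_i\le D/(k-h_i)$.*

*Proof.* Multiply $G$ on the right by an orthogonal matrix depending only on $g_i$, so that row $i$ becomes $(\|g_i\|,0,\dots,0)$. This leaves $P$ unchanged. The other rows stay standard normal and independent of $g_i$.

Let $P'$ project onto the span of the last $k-1$ columns of $W^{1/2}G$, so that $P'e_i=0$. Put
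$$S=(I-P')(W-w_ie_ie_i^\top)(I-P'),$$
with positive eigenvalues $\gamma_a$. Until the last step, all expectations are conditional on $P'$.

The part of the first column orthogonal to the others is $v=\sqrt{w_i}\|g_i\|e_i+z$, where $z\sim N(0,S)$ is orthogonal to $e_i$. Write
$$X=w_i\|g_i\|^2,\qquad Z=\|z\|^2=\sum_a\gamma_a\zeta_a^2,\qquad T=X+Z,\qquad Y_a=\frac{\gamma_a\zeta_a^2}{T},$$
with independent standard normal $\zeta_a$. Since $P=P'+vv^\top/T$, we have
$$P_{ii}=\frac XT,\qquad \operatorname{tr}W(I-P)=w_i(1-P_{ii})+\sum_a\gamma_a(1-Y_a). \tag{11}$$
Let $h$ and $\bar D$ be the conditional means of these two quantities.

We compute $\mathbb E[XZ/T]$ in two ways, using Gaussian integration by parts in the form $\mathbb E[\xi^2F]=\mathbb E[F+\xi\,\partial_\xi F]$. Applying it to the $k$ entries of $g_i$, with $F=Z/T$, gives
$$\mathbb E\frac{XZ}T=w_i\big(k(1-h)-2\,\mathbb E[P_{ii}(1-P_{ii})]\big)\ge w_i(1-h)(k-2h).$$
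Applying it to the $\zeta_a$, with $F=X/T$, gives
$$\mathbb E\frac{XZ}T=\sum_a\gamma_a\big(h-2\,\mathbb E[P_{ii}Y_a]\big)\le h\sum_a\gamma_a(1-\mathbb EY_a)=h\big(\bar D-w_i(1-h)\big).$$
The inequality here is Lemma 2 for $\zeta_a$ and one entry of $g_i$, summed over the entries. The last equality is (11).

Together these give $w_i(1-h)(k-h)/h\le\bar D$. The function $(1-h)(k-h)/h=k/h-k-1+h$ is convex. Averaging over $P'$ therefore gives $\mu_i(k-h_i)\le D$. ∎

**Proof of Theorem 2.** The differences $h_j-w_j/(w_j+\theta_k)$ sum to zero. By Lemma 1, they are nonpositive up to some index and nonnegative after it. Since the $\lambda_j$ are nonincreasing, the $\lambda_j$-weighted sum of the differences is nonpositive. This is the lower bound.

For the upper bound, put $\theta=D/(k-1)$. Lemma 3 gives $\mu_j\le\theta$, so
$$(k-1)\theta=\sum_j\frac{w_j\mu_j}{w_j+\mu_j}\le\theta\sum_j\frac{w_j}{w_j+\theta}.$$
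Hence $\mu_j\le\theta\le\theta_{k-1}$, and $1-h_j\le\theta_{k-1}/(w_j+\theta_{k-1})$ for every $j$. ∎

**Lemma 4.** *Let $c\ge f_0$, $k-1\le\kappa\le k$ and $\delta=\kappa-\varrho$. For $(x,u)\in\mathcal D_c$ and $\omega=x/(\varrho-x)$,*
$$R_\kappa(x,u)\ge\Lambda(\kappa)=\Big(\frac\kappa\varrho\Big)^s\min_{z>0}\frac{\delta^2(1+z)^{s+1}}{\delta z+\kappa z^2}, \tag{12}$$
$$R_\kappa(x,u)\ge\Big(\frac\kappa\varrho\Big)^s\,\frac{(1+\omega/k)^{s-2}}{k^2}. \tag{13}$$
*Moreover, (5) and (6) hold.*

*Proof.* Lowering $c$ to $c_0=\varrho/\delta\le f_0$ can only decrease $R_\kappa$, and has no effect when $u=0$. So we work with $c_0$.

Put $b=\kappa/(1+\omega)$. Then $x-c_0u=c_0(t-b)$, so $t=b(1+z)$ for some $z>0$. The condition $u\ge0$ becomes $\omega\ge\kappa z/\delta$, with equality exactly when $u=0$. In these variables,
$$R_\kappa=\frac{\kappa\,\omega^{s-1}}{1+\omega}\cdot\frac{(1+z)^{s+1}}{(c_0z)^s}.$$
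For fixed $z$ this increases with $\omega$, because $s\ge3$. Its minimum is therefore at $\omega=\kappa z/\delta$, and substitution gives (12).

Using $1/z\ge\kappa/(\delta\omega)$ instead, we get
$$R_\kappa\ge\Big(\frac\kappa\varrho\Big)^s\,\frac{\kappa\,(1+\delta\omega/\kappa)^s}{\omega(1+\omega)}.$$
This implies (13), since $\delta\ge1$, $1\le\kappa\le k$ and $\omega(1+\omega)\le k^2(1+\omega/k)^2$.

Inequality (5) follows from (12) and $0<t<\kappa$. The upper bound in (6) is the choice $z=1/s$ in (12). The lower bound follows from
$$\max_{z>0}\frac z{(1+z)^{s+1}}=\frac{s^s}{(s+1)^{s+1}}\le\frac1{es},\qquad \max_{z>0}\frac{z^2}{(1+z)^{s+1}}=\frac4{s^2-1}\Big(\frac{s-1}{s+1}\Big)^s\le\frac2{es^2}.\ \ ∎$$

**Proof of Theorem 3.** Let $J\ge\varrho$ be any integer, put $M=J-\varrho$, and suppose that $A$ violates (7). We show that $M>\Phi_c(k-1)$ and $M>(1-1/p)^3\Lambda(k)$.

*Step 1: normalization.* Scaling $A$ changes neither the $h_j$ nor the violation. We may therefore assume that
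$$\sum_{i\le\varrho}y_i=\sum_{i\le\varrho}h_i=:x\in(0,\varrho).$$
Put $\kappa=D$. By Lemma 1, $\mu_j\le1$ for $j>\varrho$, and so $\kappa\le k$. For $i\le\varrho$, Lemma 3 gives $y_i\le\kappa h_i/(k-\min\{1,x\})$. Summing over these $i$ yields
$$k-\min\{1,x\}\le\kappa\le k. \tag{14}$$

*Step 2: loss and gain.* Let $\mathcal N=\{j:\varrho<j\le\min\{J,d\}\}$, and set
$$t=\sum_{j\in\mathcal N}y_j,\qquad u=\sum_{j>J}y_j,\qquad \Gamma=\sum_{j\in\mathcal N}\lambda_jh_j,\qquad\omega=\frac x{\varrho-x}.$$
Then $t=\kappa-x-u$. By Hölder's inequality,
$$\sum_{i\le\varrho}\lambda_i(1-h_i)=\sum_{i\le\varrho}y_i^{1/s}(1-h_i)^{1-1/s}\le x^{1/s}(\varrho-x)^{1-1/s}=x\,\omega^{1/s-1}.$$
Hence $\mathcal E(A)-\tau^2_{\varrho+1}\le x\,\omega^{1/s-1}-\Gamma$.

Next, $x\ge w_\varrho(\varrho-x)$ gives $w_\varrho\le\omega$. The last term of (7) equals $c\,w_\varrho^{1/s-1}\sum_{j>J}w_j$, so it is at least $cu\,\omega^{1/s-1}$. The violation therefore implies
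$$0\le\Gamma<\omega^{1/s-1}(x-cu).$$
In partic, $(x,u)\in\mathcal D_c$, and so $t>0$.

We have $y_j^{s+1}=(\lambda_jh_j)^s(1-h_j)\mu_j^s$. Hölder's inequality then gives $t^{s+1}\le\Gamma^s\sum_{j\in\mathcal N}(1-h_j)\mu_j^s$. Consequently,
$$R_\kappa(x,u)<\sum_{j\in\mathcal N}(1-h_j)\mu_j^s. \tag{15}$$

*Step 3: the first threshold.* On $\mathcal N$ we have $\mu_j\le1$ and $h_j\ge y_j$. So the right side of (15) is at most $M-t$. For fixed $(x,u)$, the quantity $t+R_\kappa(x,u)$ increases with $\kappa$. By (14),
$$M>t+R_\kappa(x,u)\ge\Phi_c(k-1).$$

*Step 4: the second threshold.* Lemma 3 gives $\mu_j^s\le(\kappa/k)^s(1-h_j/k)^{-s}$.

- If $s\le k$, Bernoulli's inequality gives $(1-h_j)(1-h_j/k)^{-s}\le1$. Put $\eta=0$.
- If $s>k$, convexity gives $(1-h_j/k)^{-s}\le1+h_j(k/(k-1))^s$. Put $\eta=k(k/(k-1))^s$.

In both cases, (15) and (12) give, with $\delta=\kappa-\varrho\in[p-1,p]$,
$$M+\eta>\Big(\frac k\kappa\Big)^sR_\kappa(x,u)\ \ge\ \Lambda':=\Big(\frac k\kappa\Big)^s\Lambda(\kappa)\ \ge\ \Big(\frac\delta p\Big)^2\Lambda(k). \tag{16}$$
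The last inequality uses $\delta z+\kappa z^2\le pz+kz^2$ in (12).

If $s>k$, then (6) gives $\Lambda'\ge(k/\varrho)^s\,es\delta^2/(\delta+2)\ge(k/\varrho)^s\,ek/3$. Hence
$$\frac\eta{\Lambda'}\le\frac3e\Big(1-\frac{p-1}{k-1}\Big)^s\le3e^{-p}\le\frac1p.$$
So in both cases $M>(1-1/p)\Lambda'\ge(1-1/p)^3\Lambda(k)$. ∎

**Proof of the limit in Theorem 5.** Fix $\varrho$ and $k$. By (6), $\Lambda(k)\sim esp(k/\varrho)^s$ as $s\to\infty$. For all $c\ge f_0$ we have
$$J_{f_0}\le J_c<\varrho+k+\Lambda(k).$$
It is therefore enough to bound $J_{f_0}$ from below.

For each $q$, take $c=f_0$, $J=J_{f_0}+1$, and a matrix violating (1). This matrix also violates (7), so (14) and (16) apply to it. Here $M=O(s(k/\varrho)^s)$. Also $\eta=o(\Lambda(k))$, because $k-1>\varrho$.

By (13) and the first inequality in (16), $(1+\omega/k)^{s-2}=O(s)$. Hence $\omega\to0$, and so $x\le\varrho\omega\to0$. Now (14) gives $\delta\to p$, and (16) gives $M\ge(1-o(1))\Lambda(k)$. This proves (9). ∎

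The last lemma was used in Theorem 6. Square-root bounds without oversampling appear in [10]. The device of rotating a Gaussian vector and counting zeros comes from Kane [18].

**Lemma 5.** *With $u=\sum_{j>k}w_j$, we have $\sum_{i\le k}\sqrt{w_i}\,(1-h_i)\le\frac\pi2\sqrt{ku}$.*

*Proof.* Let $G_1$ be the first $k$ rows of $G$. Put $W_1=\operatorname{diag}(w_1,\dots,w_k)$ and $B=W_1^{1/2}G_1$.

The conditional mean of $G^\top WG$ given $G_1$ is $B^\top B+uI$. Since matrix inversion is convex, for $i\le k$ we get
$$1-h_i\le1-\mathbb E\big[B(B^\top B+uI)^{-1}B^\top\big]_{ii}=\mathbb E\big[u(BB^\top+uI)^{-1}\big]_{ii}.$$
Write the SVD as $B=\sum_j\beta_ja_jb_j^\top$, and put $F(\beta)=u/(u+\beta^2)$. The sum in the lemma is at most
$$\mathcal S=\mathbb E\sum_jF(\beta_j)\,\|W_1^{1/2}a_j\|.$$

Replace the first column $g$ of $G_1$ by $g(\varphi)=g\cos\varphi+g'\sin\varphi$, where $g'$ is an independent copy of $g$. For each $\varphi$, the matrix $B(\varphi)$ has the law of $B$, and the derivative $\dot g(\varphi)$ is standard normal and independent of it.

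The singular values $\beta_j(\varphi)$ are Lipschitz in $\varphi$. For fixed $\varphi$ they are almost surely simple and positive, and
$$\dot\beta_j=(a_j^\top W_1^{1/2}\dot g)\,(b_j)_1.$$
Given $BB^\top$, the vector $b_j$ is uniform on the sphere up to sign, so $\mathbb E|(b_j)_1|\ge\sqrt{2/(\pi k)}$. Therefore
$$\mathbb E\sum_jF(\beta_j)|\dot\beta_j|\ge\frac{2}{\pi\sqrt k}\,\mathcal S. \tag{17}$$

On the other hand, $B(\varphi)B(\varphi)^\top$ is a fixed matrix plus the rank-one term $W_1^{1/2}g(\varphi)g(\varphi)^\top W_1^{1/2}$. Hence $\det(B(\varphi)B(\varphi)^\top-\beta^2I)$ has the form $c_1+c_2\cos2\varphi+c_3\sin2\varphi$. Unless $\beta$ is a singular value of $B(0)$, it has at most four zeros in $[0,2\pi)$.

Almost surely, multiple singular values occur at only finitely many angles, because the discriminant is a nonzero trigonometric polynomial. So all but finitely many levels $\beta$ are attained by at most four pairs $(j,\varphi)$. The area formula gives
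$$\int_0^{2\pi}\sum_jF(\beta_j)|\dot\beta_j|\,d\varphi\le4\int_0^\infty F(\beta)\,d\beta=2\pi\sqrt u .$$
Taking expectations and using (17) gives $\mathcal S\le\frac\pi2\sqrt{ku}$. ∎
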